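\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\poly}{poly}

\title{An Efficient Approximation Scheme for Robust Cooperative Cuts\\ on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust submodular minimization asks for a feasible set that minimizes the largest of $l$ monotone submodular costs. Minimizing their average loses a factor of $l$. For bounded $l$, Iyer (2020) removed this loss for paths, trees, matchings and knapsacks, but not for $s$-$t$ cuts, although image segmentation is the first application of the model. We remove it on every undirected graph that excludes a fixed minor. This includes a planar pixel grid with both terminals joined to all pixels. For $l$ cooperative costs with $k$ clusters each, we find a $(1+\eps)$-approximate robust cut in randomized time $2^{\poly(lk/\eps)}N^{O(1)}$, where $N$ is the input size and its exponent is an absolute constant. More generally, on these graphs any $\beta$-approximation for metric labeling yields a $(1+\eps)\beta$-approximation for any fixed number of simultaneous objectives, with any number of labels. Under standard hypotheses, exponential dependence on $l$ is necessary, and the scheme does not extend to three-dimensional grids.
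\end{abstract}

\section{Introduction}
A set function $f:2^E\to\mathbb R_+$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq E$. It is \emph{monotone} if $f(A)\le f(B)$ whenever $A\subseteq B$. Such functions describe costs that are discounted when similar elements are chosen together. If the cost is estimated from data, there may be several plausible candidates $f_1,\dots,f_l$. This led Iyer~\cite{iyer} to study
\[
\textsc{Robust-SubMin}:\qquad \min_{X\in\mathcal C}\ \max_{1\le i\le l} f_i(X)
\]
for a family $\mathcal C$ of feasible sets.

A $\beta$-approximation for the average of the $f_i$ is an $l\beta$-approximation for this problem. The purpose of a robust algorithm is to improve on that factor $l$. For bounded $l$, \cite{iyer} does so for several constraints by using multi-objective approximation schemes. No such scheme was available there for $s$-$t$ cuts. In this paper we give one for the graphs on which the cut model was proposed.

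\subsection{Motivating Applications}
\noindent\textbf{Robust Cooperative Cuts:} Let $G=(V,E)$ be an undirected graph and let $\mathcal C$ be its family of $s$-$t$ cuts. A \emph{cooperative cost with $k$ clusters} has the form
\begin{equation}\label{eq:coop}
f_i(X)=\sum_{j=1}^k\psi_{ij}\bigl(w_{ij}(X)\bigr).
\end{equation}
Here $w_{ij}:E\to\mathbb Z_+$ is extended additively to sets. Each $\psi_{ij}:\mathbb R_+\to\mathbb R_+$ is concave and nondecreasing, vanishes at $0$, and is given by an evaluation oracle. In~\cite{jb,iyer}, $w_{ij}$ is the edge weight restricted to the $j$th cluster of the $i$th clustering. A linear summand represents the data term.

For segmentation, $G$ is a planar pixel grid together with terminals $s,t$ adjacent to every pixel. This graph is not planar, so planar duality does not turn the problem into a shortest path problem. It does exclude $K_7$ as a minor.

\medskip\noindent\textbf{Robust Labeling:} Let $(\mathcal L,d)$ be a metric space of $q\ge2$ labels. A labeling instance with $p$ criteria has vertex costs $a_v:\mathcal L\to\mathbb Q_+^p$ and edge weights $w_e\in\mathbb Q_+^p$. A labeling $x:V\to\mathcal L$ has the cost vector
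\begin{equation}\label{eq:label}
c(x)=\sum_{v\in V}a_v(x_v)+\sum_{uv\in E}w_{uv}\,d(x_u,x_v).
\end{equation}
For $p=1$ this is metric labeling~\cite{kt}. The uniform metric gives the Potts model, and $q=2$ gives minimum cut. The criteria can be scenarios, clusters, or global statistics such as the area of a segment.

\subsection{Related Work}
\noindent\textbf{Cooperative and Robust Cuts:} Cooperative cuts were introduced by Jegelka and Bilmes~\cite{jb}, and curvature-dependent bounds appear in~\cite{ijb}. One cooperative cost with a bounded number of clusters can be minimized within $1+\eps$~\cite{ib}. Averaging therefore gives $(1+\eps)l$ for~\eqref{eq:coop} when $lk$ is bounded. On general graphs, min-max $s$-$t$ cut is strongly NP-hard already for two modular costs~\cite{abv}; see also~\cite{py}.

\medskip\noindent\textbf{Cuts with a Balance Constraint:} Fox, Klein and Mozes~\cite{fkm} gave a bicriteria approximation scheme for planar bisection. This is a special case of~\eqref{eq:label} with three criteria. The degree of their polynomial running time grows with $1/\eps$.

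\medskip\noindent\textbf{Embeddings into Small Treewidth:} Minor-free metrics embed with expected distortion $1+\eps$ into graphs of polylogarithmic treewidth~\cite{clpp,ccc}. Le~\cite{le} recently obtained width $O(\eps^{-1}\log n)$ for $n$-vertex planar graphs, with an extension to minor-free graphs. This is the closest earlier work. Such embeddings transfer from distances to cuts~\cite{racke,af}. Using accuracy $\eps/p$ and a dynamic program, width $O(p\eps^{-1}\log n)$ gives a $(1+\eps)$-approximation for~\eqref{eq:label} with tables of size $n^{O(p\log q/\eps)}$. We therefore regard polynomial time for \emph{fixed} $p,q,\eps$ as implicit in that work. The width of these embeddings must grow logarithmically with $n$~\cite{cg}. Our algorithm does not reduce the graph to small treewidth.

\subsection{Our Contributions}
Our main result, Theorem~\ref{thm:main}, reduces many criteria to one on minor-free graphs. Given a $\beta$-approximation for one criterion, it meets $p$ feasible budgets within a factor $(1+\eps)\beta$ in time $q^{\poly(p/\eps)}(\beta N)^{O(1)}$. Table~\ref{tab} lists the consequences. The result goes beyond the embedding approach in three ways.
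\begin{enumerate}
\item Robust cooperative cuts get an \emph{efficient} scheme (Theorem~\ref{thm:coop}): the exponent of $N$ is independent of $l$, $k$, $\eps$ and the excluded minor. To our knowledge this is new even for two modular costs on an image graph.
\item The time stays polynomial when $lk/\eps$ grows like a small power of $\log n$.
\item For fixed $p$ and $\eps$, the time is polynomial in the number of labels, where the embedding approach is quasi-polynomial. That approach has the better ratio when $\beta>1$.
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
Maximum of $l$ costs & By averaging~\cite{iyer} & This paper & Time, up to $N^{O(1)}$\\\hline
Modular cuts & $l$ & $1+\eps$ & $2^{\poly(l/\eps)}$\\
Cooperative cuts, $k$ clusters & $(1+\eps)l$ & $1+\eps$ & $2^{\poly(lk/\eps)}$\\
Submodular cuts, curvature $\kappa$ & $lK(|X^*|,\kappa)$ & $(1+\eps)K(|X^*|,\kappa)$ & $2^{\poly(l/\eps)}$\\
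Potts labeling & $2l$ & $2+\eps$ & $q^{\poly(l/\eps)}$\\
Metric labeling & $O(l\log q)$ & $O(\log q)$ & $q^{\poly(l)}$\\\hline
\end{tabular}
\caption{Approximation factors on graphs excluding a fixed minor. $X^*$ is an optimal cut, and $K$ is defined in Section~\ref{sec:ideas}.}\label{tab}
\end{table}

\section{Main Ideas and Techniques}\label{sec:ideas}
We write $n=|V|$ and $m=|E|$, and the excluded minor is $K_h$ with $h\ge3$. Inequalities between vectors hold coordinatewise. For $z\in\mathbb R_+^p$, $|z|$ is the sum of the coordinates. The all-ones vector is $\one$.

\medskip\noindent\textbf{Curvature:} A monotone submodular $f$ with $f(\emptyset)=0$ has curvature at most $\kappa$ if $f(E)-f(E\setminus e)\ge(1-\kappa)f(\{e\})$ for all $e$. Put $K(a,\kappa)=a/(1+(1-\kappa)(a-1))$. By~\cite{ijb}, every nonempty $X$ satisfies
\begin{equation}\label{eq:curv}
f(X)\le\sum_{e\in X}f(\{e\})\le K(|X|,\kappa)f(X).
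\end{equation}

\noindent\textbf{Low-Diameter Decompositions:} We need one published result about minor-free graphs.

\begin{lemma}[Klein, Plotkin and Rao~\cite{kpr}; see also~\cite{ft}]\label{lem:kpr}
There is an integer $\chi=O(h^3)$ with the following property. Given a $K_h$-minor-free graph $H$ with edge lengths $y>0$, edge weights $\omega\ge0$, and a number $R>0$, one can find in polynomial time an edge set $D$ such that $\omega(D)\le(\chi/R)\sum_e\omega_ey_e$, and any two vertices in one component of $H-D$ are at distance at most $R$ in $H$.
\end{lemma}

\noindent\textbf{Averaging on Cheap Pieces:} Minimizing weighted averages of the criteria gives a distribution over solutions that is good in expectation. Suppose the instance falls into independent pieces, each carrying a tiny part of the cost of the unknown optimum $x^*$. Then these distributions can be rounded with almost no loss. The pieces may be large and have large treewidth.

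\medskip\noindent\textbf{Portal Separators:} A \emph{portal separator} $S=(T,D,\varphi)$ consists of a nonempty set $T\subseteq V$ of \emph{portals}, a set $D$ of edges of $G-T$, and a map $\varphi:D\to T$. Its \emph{pieces} are the components of $G-T-D$. Reroute each $e=uv\in D$ as the two edges $u\varphi(e)$ and $\varphi(e)v$. Fixing the labels of the portals then makes the pieces independent. For scalar weights $w$ and a pseudometric $d'$ on $V$, rerouting increases the cost by
\[
\loss_S(d')=\sum_{e=uv\in D}w_e\bigl(d'(u,\varphi(e))+d'(\varphi(e),v)-d'(u,v)\bigr).
\]
We show that any \emph{known} vertex measure can be split with small expected loss and a number of portals independent of $n$. This is a relative of the stochastic balanced cuts in~\cite{clpp,ccc,le}. We give a direct proof of the form we need.

\medskip\noindent\textbf{Finding Where the Cost Lies:} The measure we must split is the cost of $x^*$. It is unknown, and it may be concentrated in a few small regions. Splitting repeatedly until we reach these regions would incur a loss $\Theta(\log n)$ times. Guessing them independently would put their number into the exponent of $n$.

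Instead, when a separator fails to split the cost, we leave the instance unchanged. We guess which of $81$ groups of pieces holds the cost, and reduce the measure elsewhere, as in the weighted majority algorithm~\cite{lw}. The measure is inherited by all recursive calls. One potential argument then bounds the number of these guesses by $\log_9n+1$ along an \emph{entire} branch of the recursion. Only $\poly(p/\eps)$ separators are actually applied to $x^*$.

\section{Algorithms and Hardness Results}

\subsection{Hardness of Robust Cuts}
We first record two limits. Both are simple consequences of known hardness results.

\begin{proposition}\label{prop:hard}
Consider min-max $s$-$t$ cut with $l$ modular costs.
\begin{enumerate}
\item[(a)] Under the Exponential Time Hypothesis, no algorithm achieves a ratio below $3/2$ in time $2^{o(l)}N^{O(1)}$, even on series-parallel graphs.
\item[(b)] Under the Small Set Expansion Hypothesis, ratio $3/2$ is NP-hard for $l=3$. This holds even if $G-\{s,t\}$ is a three-dimensional grid, or a two-dimensional grid with all diagonals.
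\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take a formula with $l$ clauses of three literals each. For each variable, join $s$ and $t$ by a path of two edges, one for each truth value. Each clause defines a cost that counts the cut edges falsifying its literals. The optimum is at most $2$ if the formula is satisfiable, and is $3$ otherwise. By~\cite{ipz}, the hypothesis excludes time $2^{o(l)}$ for this decision.

(b) Let $\mu$ be the weighted degree measure of a graph, with weights scaled so that $\mu(V)=1$. By~\cite{rst}, for an absolute $c>0$ and arbitrarily small $\zeta>0$, it is hard to distinguish the following cases: some cut with sides of measure $1/2$ has weight at most $\zeta$; or every cut with sides of measure at least $1/4$ has weight at least $c\sqrt\zeta$. Join $s,t$ to all vertices. Let $f_1$ charge $w_e/\zeta$ on each original edge, let $f_2$ charge $2\mu(v)$ on $sv$, and let $f_3$ charge $2\mu(v)$ on $vt$. For small $\zeta$, the optimum is at most $1$ in the first case and exceeds $3/2$ in the second.

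The instance can be placed in any graph with a given $K_n$ minor. Charge $2$ in $f_1$ on the edges inside branch sets, copy each original cost to one representative edge, and charge nothing elsewhere. In the $n\times n\times2$ grid, branch set $i$ is row $i$ of one layer together with column $i$ of the other. In the $n\times(n+1)$ grid with diagonals, the branch sets are the trajectories of $n$ items whose order is reversed by odd-even transpositions.
\end{proof}

\subsection{Constructing Portal Separators}
\begin{theorem}\label{thm:sep}
Let $G$ be connected and $K_h$-minor-free, with positive edge weights $w$ and positive vertex weights $\pi$. Let $\alpha,\eta\in(0,1)$. There is a list of portal separators with the following properties.
\begin{enumerate}
\item[(i)] Each has at most $\Gamma=O(h^{20}\alpha^{-2h^2}\eta^{-4})$ portals, and each of its pieces has weight at most $\alpha\pi(V)$.
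\item[(ii)] For every pseudometric $d'$ on $V$, a uniformly random member $S$ satisfies
\[\mathbb E\,\loss_S(d')\le\eta\sum_{uv\in E}w_{uv}\,d'(u,v).\]
\end{enumerate}
The list can be computed deterministically in time polynomial in $\Gamma$ and the input size.
\end{theorem}

Normalize $\pi(V)=1$. We first fix edge lengths $y>0$, and write $\dist$ for the resulting distance in $G$. For nonempty $T\subseteq V$, put $\rho_T(v)=\dist(v,T)$. Let $G_T$ be the graph $G-T$ with lengths
\[
y^T_{uv}=\frac{y_{uv}}{\min\{\rho_T(u),\rho_T(v)\}}.
\]
Working at the scale of the distance to a terminal set is an idea from extension problems~\cite{ckr,ln}. If a path from $u$ to $z$ has length $a$ in $G_T$, then
\begin{equation}\label{eq:growth}
\dist(u,z)\le(e^a-1)\rho_T(u).
\end{equation}
Indeed, suppose this holds for a prefix of length $a'$. Its last vertex has $\rho_T\le e^{a'}\rho_T(u)$. If the next edge brings the length to $a''$, its $y$-length is at most $(a''-a')e^{a'}\rho_T(u)\le(e^{a''}-e^{a'})\rho_T(u)$. So~\eqref{eq:growth} follows by induction.

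\begin{lemma}\label{lem:balls}
Let $R\ge1$ and $J=\lceil101h^4R^2\alpha^{-h^2}\rceil$. In time polynomial in $J$ and the input size, one can find a nonempty set $T$ with $|T|\le1/\alpha+6J^2$ such that every ball of radius $R$ in $G_T$ has weight at most $\alpha$.
\end{lemma}
\begin{proof}
We start with a density net, as in~\cite{cdg}. Let $r(v)$ be the least radius for which the closed ball around $v$ in $G$ has weight more than $\alpha$. Scan the vertices by nondecreasing $r(v)$, and select $v$ if its ball is disjoint from those selected before. The selected set $T_1$ has fewer than $1/\alpha$ vertices, and
\begin{equation}\label{eq:net}
\rho_{T_1}(v)\le2r(v)\qquad\text{for all }v.
\end{equation}

\emph{The procedure.} In round $j=1,2,\dots$ write $\rho_j=\rho_{T_j}$. If all balls of radius $R$ in $G_{T_j}$ have weight at most $\alpha$, return $T_j$. Otherwise take such a ball $B_j$ with $\pi(B_j)>\alpha$, and a shortest path tree of $G_{T_j}$ rooted at its center. For $v\in B_j$, let $P_j(v)\subseteq B_j$ be the tree path from the center to $v$. Call $u\notin T_j$ \emph{popular in round $j$} if
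\[
\pi\{v\in B_j:\ \dist(u,P_j(v))\le\rho_j(u)/8\}>R/J.
\]
Scan the popular vertices by nondecreasing $\rho_j$. Add $u$ to an initially empty set $A_j$ if its distance from the current $A_j$ exceeds $\rho_j(u)/2$. Put $T_{j+1}=T_j\cup A_j$. Then
\begin{equation}\label{eq:halve}
\rho_{j+1}(u)\le\rho_j(u)/2\qquad\text{if $u$ is popular in round $j$.}
\end{equation}

\emph{Each round adds at most $6J$ vertices.} Take distinct $u,u'\in A_j$, and let $M=\max\{\rho_j(u),\rho_j(u')\}$. By construction $\dist(u,u')>M/2$. Suppose $P_j(v)$ contains a vertex $z$ within $\rho_j(u)/8$ of $u$, and a vertex $z'$ within $\rho_j(u')/8$ of $u'$. Then $\dist(z,z')>M/4$ and $\rho_j(z)\le9M/8$. By~\eqref{eq:growth}, the subpath from $z$ to $z'$ has length more than $\ln(11/9)>1/5$ in $G_{T_j}$.

Hence each $v$ counts towards the popularity of at most $5R+1\le6R$ members of $A_j$. Summing gives $|A_j|R/J\le6R$, so $|A_j|\le6J$. It remains to show that the procedure returns within $J$ rounds. Suppose instead that $B_1,\dots,B_J$ all exist.

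\emph{Paths from different rounds rarely meet.} Fix $j'$ and $v'\in B_{j'}$, and let $P=P_{j'}(v')$. Mark the first vertex of $P$. Then repeatedly mark the first vertex that is more than $1/9$ beyond the previous mark, measured along $P$ in $G_{T_{j'}}$. There are at most $9R+1\le10R$ marks. Since $e^{1/9}-1<1/8$, inequality~\eqref{eq:growth} shows that every $z\in P$ has a mark $u$ with
\[
\dist(u,z)\le\rho_{j'}(u)/8\le\rho_j(u)/8\qquad\text{for all }j\le j'.
\]
All of $B_{j'}$ is within distance $2R$ of a mark $u$ in $G_{T_{j'}}$. So~\eqref{eq:growth} gives $r(u)\le e^{2R}\rho_{j'}(u)$, and~\eqref{eq:net} gives $\rho_1(u)\le2e^{2R}\rho_{j'}(u)$. By~\eqref{eq:halve}, $u$ is popular in at most $\log_2(2e^{2R})\le4R$ rounds before $j'$.

Thus at most $40R^2$ rounds $j<j'$ have a popular mark. In every other round $j<j'$, the vertices $v\in B_j$ for which $P_j(v)$ meets $P$ have weight at most $10R\cdot R/J$. Therefore
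\[
\sum_{j<j'}\pi\{v\in B_j:\ P_j(v)\cap P\ne\emptyset\}\le50R^2.
\]
Now draw $j,j'$ uniformly from $\{1,\dots,J\}$ and $v,v'$ from $\pi$, all independently. Separating the cases $j=j'$, $j<j'$ and $j>j'$, we get
\begin{equation}\label{eq:meet}
\Pr\bigl[v\in B_j,\ v'\in B_{j'},\ P_j(v)\cap P_{j'}(v')\ne\emptyset\bigr]\le\frac{1+100R^2}{J}\le\frac{101R^2}{J}.
\end{equation}

\emph{Building a minor.} We turn random paths into a minor, following an idea of Biswal, Lee and Rao~\cite{blr}. Draw $j_1,\dots,j_h$ and $v_1,\dots,v_h$ independently as above. By two applications of Jensen's inequality, the probability that $v_b\in B_{j_a}$ for all $a,b$ is
\[
\mathbb E\Bigl[\pi\bigl(\textstyle\bigcap_aB_{j_a}\bigr)^h\Bigr]\ge\Bigl(\mathbb E_v\bigl[\Pr\nolimits_j[v\in B_j]^h\bigr]\Bigr)^h\ge\alpha^{h^2}.
\]
Apply~\eqref{eq:meet} and a union bound over fewer than $h^4$ pairs. By the choice of $J$, there is an outcome in which all paths $P_{ab}=P_{j_a}(v_b)$ are defined and
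\begin{equation}\label{eq:disjoint}
P_{ab}\cap P_{a'b'}=\emptyset\qquad\text{whenever }a\ne a'\text{ and }b\ne b'.
\end{equation}
Call $P_{a1},\dots,P_{ah}$ \emph{row $a$}. These paths form a rooted tree. Let $H_a$ be the set of its vertices whose path to the root avoids all other rows.

If a vertex lies on two paths of row $a$, then so does its path to the root. By~\eqref{eq:disjoint} it belongs to $H_a$. In particular, $H_a$ contains the root. It is also connected and avoids the other rows, so it contains no $v_b$. Hence $P_{ab}\setminus H_a$ is a nonempty final segment of $P_{ab}$, and the set $Y_b=\bigcup_a(P_{ab}\setminus H_a)$ is connected.

Each $Y_b$ is disjoint from, and adjacent to, every $H_a$. For $b\ne b'$, the sets $Y_b$ and $Y_{b'}$ are disjoint: segments from different rows are disjoint by~\eqref{eq:disjoint}, and common vertices within row $a$ lie in $H_a$. We have found a $K_{h,h}$ minor, and hence a $K_h$ minor. This is a contradiction.
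\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
If $G$ has one vertex, make it a portal. Otherwise put $R=12\chi/\eta$. Given lengths $y$, take $T$ from Lemma~\ref{lem:balls}. Apply Lemma~\ref{lem:kpr} to $G_T$ with weights $\omega_{uv}=w_{uv}\min\{\rho_T(u),\rho_T(v)\}$, and let $D$ be the result. Each piece lies in a ball of radius $R$ in $G_T$, so (i) holds.

For $e\in D$, let $Q_e$ be a shortest path in $G$ to $T$ from the endpoint of $e$ that is closer to $T$. Let $\varphi(e)$ be its last vertex. For an edge $g$, define $\load(g)=2\sum_{e\in D:\,g\in Q_e}w_e$. The triangle inequality gives, for every pseudometric $d'$,
\begin{equation}\label{eq:load}
\loss_S(d')\le\sum_{uv\in E}\load(uv)\,d'(u,v).
\end{equation}
Moreover,
\begin{equation}\label{eq:dual}
\sum_g\load(g)\,y_g=2\omega(D)\le\frac\eta6\sum_gw_gy_g.
\end{equation}

We remove the dependence on $y$ by multiplicative weights, as R\"acke~\cite{racke} does for trees. Give each edge a multiplier, initially $1$. In each iteration, let $\mu$ be the multipliers normalized to sum to $1$, and construct a separator for the lengths $y_g=(\mu_g+1/m)/w_g$. Put $z_g=3\load(g)/(\eta mw_g)$. Since $\sum_gw_gy_g=2$, inequality~\eqref{eq:dual} reads $\sum_g(\mu_g+1/m)z_g\le1/m$. So $0\le z_g\le1$ and $\sum_g\mu_gz_g\le1/m$. Multiply the multiplier of $g$ by $1+z_g$, which is at least $2^{z_g}$.

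After $L=m\lceil\log_2(2m)\rceil$ iterations the multipliers sum to at most $me^{L/m}$. Hence the average of $z_g$ over the iterations is at most $(\log_2m)/L+(\log_2e)/m\le3/m$. The average of $\load(g)$ is therefore at most $\eta w_g$, and~\eqref{eq:load} gives (ii). For rational data, all numbers used have polynomial bit length.
\end{proof}

\subsection{Averaging on Cheap Pieces}
From now on we assume that $1/\eps$ is an integer and $\eps\le1/10$. Put $\delta=\eps^2/p$. Suppose we have an oracle that $\beta$-approximates labeling instances with one criterion. For an instance $I$ with cost vector $c_I$, call the oracle on $\lambda\cdot c_I$ for every $\lambda\in\{1,\dots,p/\eps\}^p$. We call the resulting labelings the \emph{candidates} of $I$. The next lemma combines two standard tools, convex Pareto approximation~\cite{dy} and rounding of a basic solution.

\begin{lemma}\label{lem:cheap}
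Let $I_1,\dots,I_M$ be instances. Suppose $I_i$ has a labeling with cost vector $z_i$, where $|z_i|\le2\delta$. Put $z=\sum_iz_i$. Then one can choose a candidate of each instance so that the total cost is at most
\[
\frac{\beta}{1-\eps}\Bigl(z+\frac\eps p|z|\one\Bigr)+4\beta\eps\one.
\]
\end{lemma}
\begin{proof}
Put $z_i'=\beta(z_i+(\eps/p)|z_i|\one)$. Take any nonzero $\lambda\ge0$, scaled so that its largest coordinate is $p/\eps$. Choose $\lambda'\in\{1,\dots,p/\eps\}^p$ with $\lambda\le\lambda'\le\lambda+\one$. The candidate $x$ for $\lambda'$ satisfies
\[
\lambda\cdot c_{I_i}(x)\le\beta\lambda'\cdot z_i\le\beta(\lambda\cdot z_i+|z_i|)\le\lambda\cdot z_i'.
\]
By the separating hyperplane theorem, some distribution on the candidates has mean cost at most $z_i'$. We have $|z_i'|\le4\beta\delta$. By Markov's inequality, the candidates with $|c_{I_i}(x)|\le4\beta\delta/\eps$ have probability at least $1-\eps$. Conditioning on them gives mean cost at most $z_i'/(1-\eps)$.

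Consider all choices of one distribution per instance, supported on these candidates, with total mean cost at most $\sum_iz_i'/(1-\eps)$. They form a nonempty polytope. Apart from nonnegativity it has $M$ equations and $p$ inequalities. A vertex therefore has at most $M+p$ nonzero coordinates, so at most $p$ of its distributions are not point masses. Choose any candidate in the support of each of these. This adds at most $p\cdot4\beta\delta/\eps=4\beta\eps$ to each coordinate.
\end{proof}

\subsection{The Focus-and-Split Algorithm}
\begin{theorem}\label{thm:main}
Consider a labeling instance~\eqref{eq:label} on a $K_h$-minor-free graph $G$, with budgets $b\in\mathbb Q_{>0}^p$. Suppose we have a $\beta$-approximation oracle for one-criterion instances over $(\mathcal L,d)$ on subgraphs of $G$. There is a randomized algorithm with the following guarantee. If some labeling $x^*$ has $c(x^*)\le b$, then with probability at least $4/5$ it returns a labeling $x$ with
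\[
c(x)\le(1+\eps)\beta\,b.
\]
Its running time, counting an oracle call as one step, is
\[
q^{\,C_h(p/\eps)^{O(1)}}(\beta N)^{O(1)},\qquad C_h=2^{O(h^2)}.
\]
All constants in the $O(\cdot)$ notation are absolute.
\end{theorem}

We prove the factor $(1+12\eps)\beta$, which suffices after rescaling $\eps$. Scale the criteria so that $b=\one$, and delete the edges with $w_e=0$. Besides $\delta=\eps^2/p$, we use
\[
\gamma=\frac{\delta^2}{80p},\qquad
\sigma_0=\Bigl\lceil\frac{4p}\gamma\Bigr\rceil,\qquad
Z=\Bigl\lceil\frac{2p\sigma_0}\delta\Bigr\rceil,\qquad
\eta=\frac{\delta\gamma}{8p^2Z},\qquad
\nu=\Bigl\lceil\frac{8p}\gamma\ln(10Z)\Bigr\rceil.
\]
These numbers and their inverses are bounded by a polynomial in $p/\eps$. Finally, put $\tau_0=\lfloor\log_9n\rfloor+1$.

\medskip\noindent\textbf{Splitting an instance:} A \emph{subinstance} $I$ is a connected subgraph of $G$ with the original edge weights and with its own vertex costs. Let $S=(T,D,\varphi)$ be a portal separator of this subgraph, and fix a labeling of $T$.

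Replace each $e=uv\in D$ by the edges $u\varphi(e)$ and $\varphi(e)v$, both of weight $w_e$. Turn every edge with exactly one end in $T$ into a vertex cost at its other end. The vertices of $T$ and the edges inside $T$ contribute a constant vector $c_T$. Each piece $P$ now carries a subinstance $I_P$. For every $x$ that extends the labeling of $T$,
\begin{equation}\label{eq:split}
c_T+\sum_Pc_{I_P}(x)=c_I(x)+L_S(x),\qquad L_S(x)\ge0.
\end{equation}
Here $|L_S(x)|$ equals $\loss_S(d')$ for the scalar weights $|w_e|$ and the pseudometric $d'(u,v)=d(x_u,x_v)$.

\medskip\noindent\textbf{The search tree:} A \emph{state} $(I,\pi,\tau,\sigma)$ consists of a subinstance $I$ on a vertex set $U$, positive weights $\pi$ on $U$, and two counters. The root of the tree is a \emph{product node}. It has one child state for each component of $G$, with $\pi\equiv1$ and $\tau=\sigma=0$.

At each state, compute the list of Theorem~\ref{thm:sep} for the edge weights $|w_e|$, the vertex weights $\pi$, and the parameters $\alpha=1/81$ and $\eta$. All draws from the list are uniform and independent. The state has the following children.
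\begin{description}
\item[Stop.] For each candidate of $I$, create a leaf that carries this labeling and its cost vector.
\item[Focus] (if $\tau<\tau_0$). Draw one separator. Pack its pieces into $81$ groups, possibly empty, each of weight at most $2\pi(U)/81$. This can be done by closing a group as soon as its weight exceeds $\pi(U)/81$. For each group create the state $(I,\pi',\tau+1,\sigma)$, where $\pi'=\pi$ on the group and $\pi'=\pi/81$ on the rest of $U$.
\item[Split] (if $\sigma<\sigma_0$). Draw $\nu$ separators. For each of them and each labeling of its portals $T$, create a product node. Its children are the states $(I_P,\pi|_P,\tau,\sigma+1)$, and one leaf that carries the labeling of $T$ and the vector $c_T$.
\end{description}
A Focus move gives $\pi'(U)\le3\pi(U)/81$, and a Split move only restricts $\pi$. So every state satisfies
\begin{equation}\label{eq:potential}
\pi(U)\le n\,27^{-\tau}.
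\end{equation}

A \emph{selection} starts at the root, takes all children of each product node it reaches, and takes one child of each state it reaches. Its leaves label every vertex exactly once. Its \emph{value} is the sum of their vectors. By~\eqref{eq:split}, the value is an upper bound on the cost of this labeling.

\begin{lemma}\label{lem:good}
With probability at least $4/5$, some selection has value at most $(1+7\eps)\beta\one$.
\end{lemma}
\begin{proof}
Using the original instance, define
\[
\xi(v)=|a_v(x^*_v)|+\sum_{u:\,uv\in E}|w_{uv}|\,d(x_u^*,x_v^*).
\]
Then $\xi(V)\le2|c(x^*)|\le2p$. Call a state \emph{heavy} if $\xi(U)>\delta$, and \emph{light} otherwise. For a separator $S$ at a state, put
\[
\out(S)=\xi(U)-\max_P\xi(P).
\]
The maximum is over the pieces of $S$, and is $0$ if there are none.

We descend from the root, revealing the draws at a state only when we visit it. We halt at light states. A heavy state with $\tau=\tau_0$ is a \emph{failure}. At any other heavy state, consider the mean of $\out(S)$ over its list. This mean does not depend on the draws made at that state.
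\begin{itemize}
\item If the mean is at most $\gamma$, Focus on the group that contains a piece of largest $\xi$-weight. Take any group if there are no pieces.
\item Otherwise, Split along a drawn separator with $\out(S)\ge\gamma/2$ and $|L_S(x^*)|\le\delta/Z$, and label its portals according to $x^*$. If no drawn separator qualifies, the state is a failure.
\end{itemize}
We also halt at failures. Every visited state has $\xi(U)\le2p-\sigma\gamma/2$. So heavy states have $\sigma<\sigma_0$, and Split is available when needed.

\emph{Counting moves.} Two visited states have disjoint vertex sets unless one is an ancestor of the other. A Focus move increases $\tau$. Hence the states where we Focus with a given value of $\tau$ are disjoint and heavy, and there are at most $2p/\delta$ of them. In total we Focus at most $2p\tau_0/\delta$ times. In the same way, we attempt to Split at most $2p\sigma_0/\delta\le Z$ times.

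\emph{Split attempts succeed.} Suppose the mean of $\out(S)$ exceeds $\gamma$. Since $\out(S)\le2p$, one draw has $\out(S)\ge\gamma/2$ with probability at least $\gamma/(4p)$. Theorem~\ref{thm:sep} gives $\mathbb E|L_S(x^*)|\le\eta p$. So $|L_S(x^*)|>\delta/Z$ with probability at most $\eta pZ/\delta=\gamma/(8p)$. One draw therefore qualifies with probability at least $\gamma/(8p)$, and all $\nu$ draws fail with probability at most $1/(10Z)$. With probability at least $9/10$, every attempt succeeds.

\emph{Focus moves do not run out.} Let $F$ be the sum of $\out(S)$ over all Focus moves that we make. Given the past, each term has mean at most $\gamma$. Hence $\mathbb EF\le2p\tau_0\gamma/\delta=\delta\tau_0/40$. With probability at least $9/10$ we have $F\le\delta\tau_0/4$.

Assume this bound, and suppose we reach a heavy state on $U$ with $\tau=\tau_0$. For $v\in U$, let $k_v$ be the number of times $\pi(v)$ was divided by $81$ on the way from the root. The vertices whose weight is divided in one move have $\xi$-weight at most $\out(S)$. Thus
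\[
\sum_{v\in U}\xi(v)k_v\le F\le\delta\tau_0/4<\xi(U)\tau_0/4.
\]
Some $v\in U$ therefore has $k_v<\tau_0/4$, and so $\pi(v)>81^{-\tau_0/4}=3^{-\tau_0}$. By~\eqref{eq:potential} this gives $9^{\tau_0}<n$, contrary to the choice of $\tau_0$. Altogether, with probability at least $4/5$ there is no failure.

\emph{Completing the selection.} In that case the descent ends in light states, with subinstances $I_1,\dots,I_M$ on vertex sets $U_1,\dots,U_M$. The losses $|L_S(x^*)|$ of all our Split moves sum to at most $\delta$. Let $c_0$ be the sum of their constant vectors, and put $z_i=c_{I_i}(x^*)$. Summing~\eqref{eq:split} gives
\[
c_0+\sum_iz_i\le(1+\delta)\one.
\]
Each term of $z_i$ is an original vertex cost in $U_i$, or comes from an original edge with an end in $U_i$. An edge is rerouted at most once, because both of its replacements then become vertex costs. The terms that come from one edge sum to its original cost plus its contribution to the loss. Hence $|z_i|\le\xi(U_i)+\delta\le2\delta$.

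Choose the Stop leaves given by Lemma~\ref{lem:cheap}. The resulting selection has value at most
\[
\beta\Bigl(\frac{(1+\delta)(1+\eps)}{1-\eps}+4\eps\Bigr)\one\le(1+7\eps)\beta\one.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to bound the size of the tree and to find a good selection.

\emph{Size.} Describe the path to a state by its sequence of moves. For a Focus move, record the index of the group. For a Split move, record the indices of the draw and of the portal labeling. States with the same description have disjoint vertex sets, so there are at most $n$ of them. There are at most $(\tau_0+2)^{\sigma_0+1}$ ways to order the two kinds of moves. The number of states is therefore at most
\[
n\,(\tau_0+2)^{\sigma_0+1}\,81^{\tau_0}\,(\nu q^\Gamma)^{\sigma_0}.
\]
Here $81^{\tau_0}\le81n^2$ and $\Gamma=2^{O(h^2)}(p/\eps)^{O(1)}$. We also have
\begin{equation}\label{eq:logs}
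(\ln z)^a\le a!\,z\qquad\text{for all }z\ge1\text{ and integers }a\ge0,
\end{equation}
so $(\tau_0+2)^{\sigma_0+1}\le\sigma_0^{O(\sigma_0)}n$. Each state needs one application of Theorem~\ref{thm:sep} and $(p/\eps)^p$ oracle calls, on numbers of polynomial bit length. Thus the tree can be built in the stated time.

\emph{Search.} We use dynamic programming with the usual pruning of Pareto sets~\cite{py}. A selection has at most $n$ leaves. Add $(\eps/n)\one$ to every leaf vector. The selection of Lemma~\ref{lem:good} then has value at most $(1+8\eps)\beta\one$. Replace each product node by a balanced binary tree of product nodes. The whole tree now has height $\Delta=O(\sigma_0\log(2n))$.

Working upwards, keep a list of partial selections at each node. At a state, take the union of the children's lists. At a product node, take all combinations. Then discard the entries with a coordinate above $3\beta$. Of the rest, keep one in each cell of the geometric grid of ratio $1+\eps/\Delta$ on $[\eps/n,3\beta]^p$.

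By induction, a node of height $i$ in the good selection keeps an entry that is at most $(1+\eps/\Delta)^i$ times its partial value. The cutoff does not interfere, since $e^\eps(1+8\eps)<3$. So the root keeps an entry of value at most $e^\eps(1+8\eps)\beta\one\le(1+12\eps)\beta\one$. Return the labeling of the root entry whose largest coordinate is smallest.

Each pruned list has at most $\bigl(O(\Delta\eps^{-1}\log(3\beta n/\eps))\bigr)^p$ entries. By~\eqref{eq:logs}, this is $(p/\eps)^{O(p)}(\beta n)^{O(1)}$. The time bound follows.
\end{proof}

\subsection{Bounds for Cooperative Cuts and Labelings}
\begin{theorem}\label{thm:coop}
Let $G$ be $K_h$-minor-free, and let $f_1,\dots,f_l$ be cooperative costs~\eqref{eq:coop} with $k$ clusters each. With probability at least $4/5$, one can find an $s$-$t$ cut $X$ with
\[
\max_if_i(X)\le(1+\eps)\min_{Y\in\mathcal C}\max_if_i(Y)
\]
in time $2^{C_h(lk/\eps)^{O(1)}}N^{O(1)}$.
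\end{theorem}
\begin{proof}
By monotonicity, we may take the optimal cut $X^*$ to be the set of edges between the two sides of a bipartition. Let $\mathrm{OPT}$ be its value, and let $W=\max_{i,j}w_{ij}(E)$.

Suppose $\mathrm{OPT}>0$, and let $\psi_{ij}(w_{ij}(X^*))$ be the largest of the $lk$ terms. Integrality and concavity give $\psi_{ij}(1)\le\mathrm{OPT}\le kW\psi_{ij}(1)$. So by trying $O(lk\eps^{-1}\log(kW+2))$ values, including $0$, we can guess $\Lambda$ with $\mathrm{OPT}\le\Lambda\le(1+\eps)\mathrm{OPT}$.

Next guess $g_{ij}$, the value $\psi_{ij}(w_{ij}(X^*))$ rounded up to a multiple of $\eps\Lambda/k$. If $\Lambda=0$, take $g_{ij}=0$. There are at most $(k/\eps+2)^{lk}$ possibilities. By binary search, find the largest integer $B_{ij}\le W$ with $\psi_{ij}(B_{ij})\le g_{ij}$. Then $w_{ij}(X^*)\le B_{ij}$.

Apply Theorem~\ref{thm:main} with two labels and $p=lk+1$. One criterion is a minimum cut computation, so $\beta=1$. Criterion $(i,j)$ is the $w_{ij}$-weight of the cut, with budget $\max\{B_{ij},1/4\}$. The last criterion counts the wrongly labeled terminals, with budget $1/4$.

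All criteria are integral. Hence a successful run on the correct guess gives an $s$-$t$ cut $X$ with $w_{ij}(X)\le(1+\eps)B_{ij}$ for all $i,j$. By concavity,
\[
f_i(X)\le(1+\eps)\sum_jg_{ij}\le(1+\eps)(\mathrm{OPT}+\eps\Lambda)\le(1+\eps)^3\,\mathrm{OPT}.
\]
Return the best $s$-$t$ cut over all guesses, and rescale $\eps$.
\end{proof}

\begin{corollary}
On graphs excluding a fixed minor, there are randomized algorithms with the following guarantees.
\begin{enumerate}
\item[(a)] \textsc{Robust-SubMin} over $s$-$t$ cuts, with rational-valued costs of curvature at most $\kappa$, has a $(1+\eps)K(|X^*|,\kappa)$-approximation in time $2^{\poly(l/\eps)}N^{O(1)}$.
\item[(b)] The maximum of $l$ labeling costs can be minimized within $2+\eps$ for the Potts model, and within $O(\log q)$ for any metric, in time $q^{\poly(l/\eps)}N^{O(1)}$.
\item[(c)] Given positive numbers $W_0,W_1,C$, suppose some bipartition has vertex weights $W_0,W_1$ and cut weight at most $C$. Then one exceeding each of these numbers by a factor of at most $1+\eps$ can be found in time $2^{\poly(1/\eps)}N^{O(1)}$.
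\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:coop} with $k=1$ to the modular costs $\sum_{e\in X}f_i(\{e\})$, scaled to integers, and use~\eqref{eq:curv}. For (b), one criterion can be approximated in polynomial time with $\beta=2$ and $\beta=O(\log q)$, respectively~\cite{kt,frt}. Averaging locates the optimum within a factor $l\beta$. Apply Theorem~\ref{thm:main} to a geometric sequence of common budgets in that range. For (c), use two labels and the three stated criteria.
\end{proof}

Up to $1+\eps$, part (a) is the guarantee of the modular upper bound for a \emph{single} function. On minor-free graphs it supplies the row for cuts that is absent from Table~2 of~\cite{iyer}. Part (c) gives an efficient scheme for the bicriteria bisection problem of~\cite{fkm}.

\section{Conclusions}
On graphs excluding a fixed minor, a bounded number of cut or labeling objectives can be approximated as well as one, up to a factor $1+\eps$. In particular, robust cooperative cuts on planar image grids have an efficient approximation scheme. The result is theoretical: the constants are far too large for direct use, and we report no experiments.

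Three questions remain. Our running time is exponential in a polynomial in $l$, while Proposition~\ref{prop:hard} excludes only $2^{o(l)}$. The algorithm is randomized, and we do not know how to derandomize the Focus moves within the same time. Finally, rerouting uses symmetric edge costs, so the proof does not cover directed cuts.

\end{document}
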